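\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{note}{Note}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Double Successive Over-Relaxation Q-Learning without a Boundedness Assumption: An Exact Condition on History-Dependent Step-Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Double successive over-relaxation (SOR) Q-learning is known to converge when its iterates are assumed bounded and its step-sizes, which may depend on the past, are square summable. We remove the first assumption and find the exact replacement for the second. Let $b^*_m$ be the $m$-th largest step-size used at a state-action pair. If $\sum_m b^*_m=\infty$ and $\sum_m b^*_m/m<\infty$ at every pair, the algorithm converges with probability one. Conversely, in every decision process with a noisy target, any sequence that violates the second condition can be reordered online so that convergence has probability zero. Hence the square can be replaced by a nondecreasing function $\phi$ if and only if $\log\phi$ is integrable at zero. Once the relaxation factor reaches $2/(1+\gamma)$, the same series also decides whether boundedness is guaranteed. The convergence theorem allows unbounded rewards, and relaxation factors that vary in a larger, optimal interval. It also gives a pathwise rate. The step-size criterion appears to be new even for ordinary and double Q-learning.
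\end{abstract}

\section{Introduction}

Reinforcement learning seeks a good policy for a Markov decision process (MDP) from sampled transitions alone. Its basic tabular method, Q-learning \cite{watkins}, has two familiar weaknesses: it is slow when the discount factor is near one, and its maximum biases the estimates upward. Successive over-relaxation (SOR), brought to value iteration in \cite{reetz} and to Q-learning in \cite{kamanchi}, targets the first weakness. The double estimator of \cite{hasselt} targets the second.

Shreyas \cite{shreyas} combined the two ideas in model-free double SOR Q-learning (MF-DSORQL). The main result of that paper, its Theorem 4, gives convergence with probability one (w.p.1) under three hypotheses. The relaxation factor is driven to a particular value $w^*$, the iterates are bounded by a constant, and the step-sizes at each state-action pair satisfy the Robbins--Monro conditions
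\begin{equation}\label{RM}
\sum_n\beta_n(i,a)=\infty,\qquad \sum_n\beta_n^2(i,a)<\infty .
\end{equation}
Whether the iterates really are bounded is left open there. The difficulty is that an over-relaxed target puts a negative weight on one entry, so that a single update can expand the maximum norm.

In this manuscript we answer the boundedness question and determine how far \eqref{RM} can be weakened. One series governs both problems.

\subsection{Related Works and Brief Literature Review}

The classical stochastic approximation (SA) theorems behind Q-learning \cite{tsitsiklis,jaakkola,singh} let the step-sizes depend on the history, and ask only that \eqref{RM} hold w.p.1. Boundedness of ordinary Q-learning follows by rescaling \cite{tsitsiklis} or by induction \cite{gosavi}. For over-relaxed methods it is assumed in \cite{diddigi,shreyas} and in the recent finite-time analysis \cite{deepsor}. Finite-time bounds for double Q-learning without relaxation appear in \cite{xiong}.

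Square summability is known to be unnecessary when the step-sizes are \emph{fixed in advance}. The closest result to ours is the condition
\begin{equation}\label{KY}
\sum_n e^{-c/\beta_n}<\infty\quad\text{for every }c>0
\end{equation}
of Kushner and Yin \cite[Sec.~5.3]{kushner} and Bena\"im \cite[Prop.~4.4]{benaim}. It controls sub-Gaussian noise, with stability treated separately. Lauand and Meyn \cite{lauand} prove convergence for $\beta_n\propto n^{-z}$ with any $z\in(0,1)$. Nguyen et al.\ \cite{nguyen} match the summability exponent to the number of noise moments, and Liu et al.\ \cite{liu} obtain almost sure rates for contractive SA with power-law steps. We know of no sharp condition for history-dependent step-sizes. We show that \eqref{KY} is not sufficient for them.

Several tools below are borrowed. The difference of the two tables is studied as in \cite{hasselt}, and the noise is rescaled by a running maximum as in \cite{tsitsiklis}. Our noise estimate has the shape of the Kulkarni--Horn condition \cite{kulkarni}, and it uses a union of exponential supermartingale bounds, as in \cite{howard}. The relaxation interval is a maximum-norm contraction condition of the kind used in \cite{chazan}. The new ingredients are a quantity that we call the \emph{load} of a step, the maximal inequality it satisfies, and a matching online rearrangement.

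The contributions are the following.
\begin{itemize}
\item MF-DSORQL converges with no boundedness assumption whenever the step-sizes have infinite sum and vanishing load. The relaxation factors may exceed $w^*$ and need not converge (Theorem~\ref{thm:main}).
\item Among all conditions that, like \eqref{RM} and \eqref{KY}, ignore the order of the step-sizes, there is a weakest one that guarantees convergence. We identify it, and it is the same in every MDP with a noisy target (Theorem~\ref{thm:exact} and Corollary~\ref{cor:phi}).
\item As the relaxation factor grows, boundedness passes through three regimes. It is first automatic, then governed by the same step-size condition, and finally false even for harmonic step-sizes (Theorem~\ref{thm:bdd}).
\end{itemize}

Section II fixes notation, and Section III states the algorithm and the new condition. The theorems are proved in Section IV. Section V works out examples and Section VI concludes.

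\section{Preliminaries}

Let $S$ and $A$ be finite sets of states and actions, and let $0\le\gamma<1$. A pair $x=(i,a)$ produces a reward and a next state whose joint law depends only on $x$. The mean reward is $r(x)$ and the transition probabilities are $p^j_{ia}$. Write $p_x=p^i_{ia}$ for the self-loop probability and $p=\min_xp_x$. The maximum norm is $\|\cdot\|$, and $\M Q(i)=\max_aQ(i,a)$.

Let $Q^*$ be the optimal action-value function, $V^*=\M Q^*$, and $G(i,a)=V^*(i)-Q^*(i,a)\ge0$. The SOR Bellman operator of \cite{kamanchi} is
\[
U_wQ(i,a)=w\Big(r(i,a)+\gamma\sum_jp^j_{ia}\M Q(j)\Big)+(1-w)\M Q(i).
\]
For every $w>0$ its unique fixed point is
\begin{equation}\label{Qw}
Q^*_w(i,a)=V^*(i)-wG(i,a).
\end{equation}
Indeed, maximizing $Q=U_wQ$ over $a$ shows that $\M Q$ solves Bellman's equation, and \eqref{Qw} follows by substitution. For $w\ge0$ and $t\in[0,1]$ put
\begin{equation}\label{kappa}
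\kappa(w,t)=|1-w+w\gamma t|+w\gamma(1-t)=\max\{1-w(1-\gamma),\ w(1+\gamma-2\gamma t)-1\}.
\end{equation}
This is nonincreasing in $t$, and $\kappa(w,p)<1$ exactly when $0<w<\bar w$, where
\[
\bar w=\frac{2}{1+\gamma-2\gamma p}\ >\ w^*=\frac1{1-\gamma p}.
\]

A \emph{list} is a sequence $b=(b_m)_{m\ge1}$ in $[0,1]$. Let $N_b(u)=\#\{m:b_m>u\}$, and let $b^*_m=\inf\{u\ge0:N_b(u)<m\}$ be the nonincreasing rearrangement of $b$. The central condition of this paper is
\begin{equation}\label{star}
\sum_{m\ge1}\frac{b^*_m}{m}<\infty .
\end{equation}
Since $\log(1+N)=\sum_{m\le N}\log(1+1/m)$, Tonelli's theorem gives
\begin{equation}\label{layer}
\int_0^1\log(1+N_b(u))\,du=\sum_{m\ge1}b^*_m\log(1+1/m).
\end{equation}
Thus \eqref{star} holds if and only if this integral is finite.

Given a filtration $(\G_n)$, we call $(\xi_n)$ a \emph{standard noise} if $\xi_n$ is $\G_{n+1}$-measurable, $\E[\xi_n|\G_n]=0$ and $\E[\xi_n^2e^{|\xi_n|}|\G_n]\le1$. The inequality $e^y\le1+y+y^2e^{|y|}/2$ then gives
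\begin{equation}\label{mgf}
\E[e^{t\xi_n}|\G_n]\le e^{t^2/2}\qquad(|t|\le1).
\end{equation}
A standard noise remains standard when $\xi_n$ is multiplied by a $\G_n$-measurable factor in $[0,1]$. We will use the following classical inequality.

\begin{lemma}[Ville \cite{ville}]\label{lem:ville}
If $(X_n)$ is a nonnegative supermartingale with $X_0=1$, then $\Prob(\sup_nX_n\ge e^y)\le e^{-y}$ for all $y>0$.
\end{lemma}

\section{Algorithm and Proposed Step-Size Condition}

\subsection{The Algorithm}

The update is that of \cite{shreyas}; only the freedom in its parameters is new. There are two tables $Q^A_n,Q^B_n$ with deterministic initial values. At each state $j$, let $\pi^A_n(j)$ be greedy for $Q^A_n$, and let $\pi^B_n(j)$ be greedy for either table. This covers both the symmetric rule of \cite{hasselt} and the rule printed in \cite{shreyas}, which selects with $Q^A$ in both branches. Put
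\[
V^A_n(j)=Q^B_n(j,\pi^A_n(j)),\qquad V^B_n(j)=Q^A_n(j,\pi^B_n(j)),
\]
and, for $C\in\{A,B\}$,
\[
\Delta^C_n=w_n\big(r_n+\gamma V^C_n(j_n)\big)+(1-w_n)V^C_n(i_n)-Q^C_n(x_n).
\]

\begin{algorithm}[ht]
\caption{Double SOR Q-learning with history-dependent parameters}
\begin{algorithmic}[1]
\For{$n=0,1,\dots$}
\State Using the past, choose $x_n=(i_n,a_n)$, and then $\beta_n\in[0,1]$ and $w_n\ge0$
\State Observe the reward $r_n$ and the next state $j_n$, and toss a fair coin $c_n\in\{A,B\}$
\State Set $Q^{c_n}_{n+1}(x_n)=Q^{c_n}_n(x_n)+\beta_n\Delta^{c_n}_n$ and leave all other entries unchanged
\EndFor
\end{algorithmic}
\end{algorithm}

The $\sigma$-field $\G_n$ contains the history before step $n$, together with $x_n,\beta_n,w_n,\pi^A_n,\pi^B_n$. Given $\G_n$, the sample $(r_n,j_n)$ has the law attached to $x_n$, and $c_n$ is fair and independent of it. Sampling \emph{along a trajectory} is the case $i_{n+1}=j_n$. We write $\beta_n(x)=\beta_n\one\{x_n=x\}$. The \emph{list of the pair $x$} is the sequence of step-sizes used at its successive visits.

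\begin{note}\label{note:w}
In MF-DSORQL, $w_n\in[1,1/(1-\gamma)]$ is a running average of $1/(1-\gamma\hat p_n)$, where $\hat p_n$ is the smallest empirical self-loop frequency. Suppose every pair is sampled infinitely often. If the self-loop count of each pair is divided by its number of visits, the strong law gives $w_n\to w^*$. The formula printed in \cite{shreyas} divides by $n$ instead. Under asynchronous sampling this gives only $w_n\ge1$ and $\limsup_n w_n\le w^*$. Theorem~\ref{thm:main} covers both versions.
\end{note}

\subsection{The Load of a Step}

For a sequence $(\beta_n)_{n\ge0}$ in $[0,1]$, let $N_n(u)=\#\{l\le n:\beta_l>u\}$. The \emph{load} of step $n$ is
\begin{equation}\label{load}
\Lambda_n=\int_0^{\beta_n}\log\frac{N_n(u)}{u}\,du ,
\end{equation}
with $\Lambda_n=0$ if $\beta_n=0$. Since $N_n(u)\ge1$ for $u<\beta_n$,
\begin{equation}\label{loadlow}
\Lambda_n\ge\beta_n\log(e/\beta_n)\ge\beta_n .
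\end{equation}
We write $\Lambda_n(x)$ for the load of the sequence $(\beta_n(x))_n$, and propose $\Lambda_n(x)\to0$ in place of square summability.

\begin{lemma}\label{lem:load}
Let $b$ be the list of the pair $x$. If $b$ satisfies \eqref{star}, or if $b_m\log m\to0$, then $\Lambda_n(x)\to0$. Every square summable list satisfies \eqref{star}.
\end{lemma}
\begin{proof}
Under \eqref{star} we have $b^*_m\to0$, hence $b_m\to0$. The load at the $m$-th visit is at most $\int_0^{b_m}\log((1+N_b(u))/u)\,du$, which tends to zero by \eqref{layer}. This load is also at most
\begin{equation}\label{loadup}
\int_0^{b_m}\log(m/u)\,du=b_m\log(em/b_m),
\end{equation}
which settles the second case. The last claim is the Cauchy--Schwarz inequality.
\end{proof}

\begin{remark}
The load depends only on the step-sizes used so far and increases with the current one, so it can be controlled online. Take any step-size heuristic and any tolerances $\ell_m\to0$. At the $m$-th visit to a pair, reduce the proposed step-size until its load is at most $\ell_m$, and then raise it to $1/m$ if it is smaller than that. By \eqref{loadup}, the resulting step-sizes have infinite sum and vanishing load.
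\end{remark}

\section{Theoretical Analysis}

\subsection{Convergence without a Boundedness Assumption}

We begin with a maximal inequality that holds for arbitrary history-dependent step-sizes.

\begin{lemma}\label{lem:noise}
Let $\beta_n\in[0,1]$ be $\G_n$-measurable, with loads $\Lambda_n$, and let $(\xi_n)$ be a standard noise.

(a) Let $0<\eta\le1/2$ and $0<\delta<1$. With probability at least $1-\delta$, for all $m\le n$,
\begin{equation}\label{maxineq}
\Big|\sum_{l=m}^n\beta_l\xi_l\Big|\le\eta\sum_{l=m}^n\beta_l+\frac4\eta\max_{m\le l\le n}\Big(\Lambda_l+\beta_l\log\frac2\delta\Big).
\end{equation}

(b) Let $\epsilon_m=\sup_{l\ge m}\Lambda_l^{1/2}$. W.p.1 on the event $\{\Lambda_n\to0\}$, for all large $m$ and all $n\ge m$,
\begin{equation}\label{asineq}
\Big|\sum_{l=m}^n\beta_l\xi_l\Big|\le2\epsilon_m\Big(8+\sum_{l=m}^n\beta_l\Big).
\end{equation}
\end{lemma}
\begin{proof}
(a) Say that step $l$ has scale $s\in\{0,1,\dots\}$ if $2^{-s-1}<\beta_l\le2^{-s}$. Let $\tau_{s,\nu}$ be the time of the $\nu$-th step of scale $s$, or $\infty$ if there is none. Define
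\[
\lambda_s=2^{s+1}\eta,\qquad y_{s,\nu}=2\log(2^{s+1}\nu)+\log(2/\delta),\qquad
\beta^{s,\nu}_l=\beta_l\one\{\tau_{s,\nu}\le l,\ \beta_l\le2^{-s}\}.
\]
The variable $t=\lambda_s\beta^{s,\nu}_l$ is $\G_l$-measurable and lies in $[0,2\eta]$. By \eqref{mgf}, $\E[e^{\pm t\xi_l}|\G_l]\le e^{t^2/2}\le e^{\eta t}$. Hence, for each sign,
\[
\exp\Big(\lambda_s\sum_{l<n}\beta^{s,\nu}_l(\pm\xi_l-\eta)\Big),\qquad n\ge0,
\]
is a nonnegative supermartingale starting at one. We have $\sum_{s\ge0,\nu\ge1}2e^{-y_{s,\nu}}=\delta\pi^2/18<\delta$. By Lemma~\ref{lem:ville}, with probability at least $1-\delta$,
\begin{equation}\label{segment}
\Big|\sum_{l\le n}\beta^{s,\nu}_l\xi_l\Big|\le\eta\sum_{l\le n}\beta^{s,\nu}_l+\frac{y_{s,\nu}}{\lambda_s}\qquad\text{for all }s,\nu,n.
\end{equation}

Work on this event, and fix a window $[m,n]$ that contains a positive step-size. We cut the window at its records. Let $l_1$ be its first index with $\beta_{l_1}>0$. Given $l_k$, of scale $s_k$, let $l_{k+1}$ be the next index in the window whose step-size exceeds $2^{-s_k}$. This produces $l_1<\dots<l_d$ with $s_1>\dots>s_d$. Put $l_{d+1}=n+1$, and write $l_k=\tau_{s_k,\nu_k}$ for $k\le d$.

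The sequence $\beta^{s_k,\nu_k}_l$ vanishes before $l_k$ and equals $\beta_l$ on $[l_k,l_{k+1})$. Applying \eqref{segment} to each of these segments gives
\[
\Big|\sum_{l=m}^n\beta_l\xi_l\Big|\le\eta\sum_{l=m}^n\beta_l+\sum_{k=1}^d\frac{y_{s_k,\nu_k}}{\lambda_{s_k}} .
\]
Let $R_k=(2^{-s_k-2},2^{-s_k-1}]$. For $u\in R_k$ we have $1/u\ge2^{s_k+1}$ and $N_{l_d}(u)\ge\nu_k$. Since $R_k$ has length $2^{-s_k-2}$,
\[
\frac{y_{s_k,\nu_k}}{\lambda_{s_k}}=\frac2\eta\int_{R_k}y_{s_k,\nu_k}\,du
\le\frac4\eta\int_{R_k}\Big(\log\frac{N_{l_d}(u)}u+\log\frac2\delta\Big)du .
\]
The $R_k$ are disjoint subsets of $(0,\beta_{l_d})$, where the integrand is nonnegative. The sum over $k$ is therefore at most $\frac4\eta(\Lambda_{l_d}+\beta_{l_d}\log(2/\delta))$, which proves \eqref{maxineq}.

(b) By the Borel--Cantelli lemma, w.p.1 \eqref{maxineq} holds with $\eta=\delta=2^{-k}$ for all large $k$. If $\epsilon_m=0$ there is nothing to prove. Otherwise, for large $m$, choose such an $\eta$ in $[\epsilon_m,2\epsilon_m)$. For $l\ge m$, \eqref{loadlow} gives $\beta_l\le\Lambda_l\le\eta^2\le\eta$, and then $\beta_l\log(2/\eta)\le\beta_l\log(e/\beta_l)\le\eta^2$. So the last term of \eqref{maxineq} is at most $8\eta$.
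\end{proof}

The next lemma takes the place of the SA lemma of \cite{singh} used in \cite{shreyas}.

\begin{lemma}\label{lem:SA}
Let $Y$ be finite, $0\le K<1$ and $L>0$. Suppose that for $y\in Y$,
\begin{equation}\label{SA}
Z_{n+1}(y)=(1-\alpha_n(y))Z_n(y)+\alpha_n(y)\big[F_n(y)+L(1+\|Z_n\|)\xi_n(y)\big],
\end{equation}
where $Z_n$ and $\alpha_n(y)\in[0,1]$ are $\G_n$-measurable and each $(\xi_n(y))_n$ is a standard noise. Consider the event on which $\|F_n\|\le K\|Z_n\|$ for all large $n$ and each $(\alpha_n(y))_n$ has infinite sum and vanishing load. W.p.1 on this event, $Z_n\to0$ and
\begin{equation}\label{SArate}
\sup_{n\ge T_k}\|Z_n\|=O\Big(\sum_{h=0}^k\rho^{k-h}\epsilon_{T_h}\Big),\qquad\rho=\frac{1+K}2 .
\end{equation}
Here $\epsilon_m^2$ is the supremum of all the loads from time $m$ on, $T_0=0$, and $T_{k+1}$ is the least $n$ such that $\sum_{l=T_k}^{n-1}\alpha_l(y)\ge1$ for all $y$.
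\end{lemma}
\begin{proof}
Let $M_n=1+\max_{l\le n}\|Z_l\|$. Then $\bar\xi_n(y)=\xi_n(y)(1+\|Z_n\|)/M_n$ is a standard noise, so Lemma~\ref{lem:noise}(b) applies to it. Fix a sample path in the event on which \eqref{asineq} holds for every $y$. Take $m$ large and $n>m$. Fix $y$, drop it from the notation, and put $\Pi_l=\prod_{k=l}^{n-1}(1-\alpha_k)$. Then $\sum_{l=m}^{n-1}\alpha_l\Pi_{l+1}=1-\Pi_m$ and
\[
Z_n(y)=\Pi_mZ_m(y)+\sum_{l=m}^{n-1}\alpha_l\Pi_{l+1}F_l(y)+L\sum_{l=m}^{n-1}g_l\alpha_l\bar\xi_l,\qquad g_l=\Pi_{l+1}M_l .
\]
The weights $g_l$ are nonnegative and nondecreasing in $l$. With $g_{m-1}=0$, summation by parts and \eqref{asineq} give
\[
\Big|\sum_{l=m}^{n-1}g_l\alpha_l\bar\xi_l\Big|
\le\sum_{k=m}^{n-1}(g_k-g_{k-1})\Big|\sum_{l=k}^{n-1}\alpha_l\bar\xi_l\Big|
\le2\epsilon_m\Big(8g_{n-1}+\sum_{l=m}^{n-1}g_l\alpha_l\Big)\le18\epsilon_mM_n .
\]
Consequently
\begin{equation}\label{key}
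|Z_n(y)|\le\Pi_m\|Z_m\|+(1-\Pi_m)K\max_{m\le l<n}\|Z_l\|+18L\epsilon_mM_n .
\end{equation}
Choose $m$ with $K+18L\epsilon_m<1$. By \eqref{key}, $M_n\le M_m+(K+18L\epsilon_m)M_n$ for all $n>m$. Hence $M_\infty=\sup_nM_n$ is finite.

Now let $z_k=\sup_{n\ge T_k}\|Z_n\|$. For $m=T_k$ and $n\ge T_{k+1}$ we have $\Pi_m\le e^{-1}<1/2$. So \eqref{key} yields $z_{k+1}\le\rho z_k+18LM_\infty\epsilon_{T_k}$ for all large $k$. Iterating gives \eqref{SArate}, where the term $h=0$ absorbs the initial error. The right side tends to zero because $\epsilon_{T_k}\to0$.
\end{proof}

We analyze Algorithm 1 under the following assumptions, none of which concerns the size of the iterates.

\noindent\textbf{(B1)} There is $\theta_0>0$ such that the reward $r$ at each pair satisfies $\E e^{\theta_0|r|}<\infty$.

\noindent\textbf{(B2)} The $w_n$ are bounded by a constant, and $\limsup_n\kappa(w_n,p_{x_n})<1$ w.p.1.

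\noindent\textbf{(B3)} W.p.1, $\sum_n\beta_n(x)=\infty$ and $\Lambda_n(x)\to0$ for every pair $x$.

Bounded factors satisfy (B2) whenever they eventually stay in a compact subset of $(0,\bar w)$. The assumption also lets each pair use a factor suited to its own self-loop probability. Since $w_n$ need not converge, we compare the tables with a moving target. Put $\alpha_n(x)=\beta_n(x)/2$ and, for $x=(i,a)$,
\begin{equation}\label{target}
\tilde w_0(x)=w_0,\qquad\tilde w_{n+1}(x)=(1-\alpha_n(x))\tilde w_n(x)+\alpha_n(x)w_n,\qquad Q^\circ_n(x)=V^*(i)-\tilde w_n(x)G(x).
\end{equation}
Because $\tilde w_n\ge0$ and $G$ vanishes at optimal actions, $\M Q^\circ_n=V^*$ for every $n$.

\begin{theorem}\label{thm:main}
Suppose (B1)--(B3) hold, and let $e_n=\max_{C}\|Q^C_n-Q^\circ_n\|$. The following hold w.p.1.

(a) Both tables are bounded and $e_n\to0$. In particular, $\M Q^A_n$ and $\M Q^B_n$ tend to $V^*$, and all greedy actions are eventually optimal. If $w_n\to w$, both tables tend to $Q^*_w$.

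(b) Let $\epsilon_m=\sup_{n\ge m}\max_x\Lambda_n(x)^{1/2}$. Let $T_0=0$, and let $T_{k+1}$ be the least $n$ such that $\sum_{l=T_k}^{n-1}\beta_l(x)\ge2$ for all $x$. Then, for some $\rho<1$,
\[
\sup_{n\ge T_k}e_n=O\Big(\sum_{h=0}^k\rho^{k-h}\epsilon_{T_h}\Big).
\]
The constants may depend on the sample path.
\end{theorem}
\begin{proof}
By a countable union, it suffices to fix a rational $\kappa_0\in(0,1)$ and argue on the event that $\kappa(w_n,p_{x_n})\le\kappa_0$ for all large $n$. Let $E_n=Q^A_n-Q^\circ_n$ and $D_n=Q^A_n-Q^B_n$. We claim that
\begin{equation}\label{Vbounds}
\|V^A_n-V^*\|\le\|E_n\|+\|D_n\|,\qquad\|V^A_n-V^B_n\|\le\|D_n\| .
\end{equation}
The first bound follows from $\|V^A_n-\M Q^A_n\|\le\|D_n\|$ and $\M Q^\circ_n=V^*$. For the second, fix a state $j$. If $\pi^B_n(j)$ is greedy for $Q^A_n$, then $V^A_n(j)-V^B_n(j)=-D_n(j,\pi^A_n(j))$. If it is greedy for $Q^B_n$, then
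\[
-D_n(j,\pi^A_n(j))\le Q^B_n(j,\pi^A_n(j))-Q^A_n(j,\pi^B_n(j))\le-D_n(j,\pi^B_n(j)).
\]
This proves \eqref{Vbounds}.

Let $x=x_n=(i,a)$ and $f_n(j)=w_n\gamma p^j_{ia}+(1-w_n)\one\{j=i\}$. By \eqref{kappa}, $\sum_j|f_n(j)|=\kappa(w_n,p_x)$. Bellman's equation gives
\[
\E[\Delta^C_n|\G_n]=V^*(i)-w_nG(x)-Q^C_n(x)+\sum_jf_n(j)\big(V^C_n(j)-V^*(j)\big).
\]
Define $\psi^C_n=2\cdot\one\{c_n=C\}\Delta^C_n-\E[\Delta^C_n|\G_n]$. It has conditional mean zero, and
\[
Q^C_{n+1}(x)=Q^C_n(x)+\alpha_n(x)\big(\E[\Delta^C_n|\G_n]+\psi^C_n\big).
\]
By \eqref{target}, $Q^\circ_{n+1}(x)=Q^\circ_n(x)+\alpha_n(x)(V^*(i)-w_nG(x)-Q^\circ_n(x))$. Subtracting, we obtain
\begin{align*}
E_{n+1}(x)&=(1-\alpha_n(x))E_n(x)+\alpha_n(x)\Big[\sum_jf_n(j)(V^A_n-V^*)(j)+\psi^A_n\Big],\\
D_{n+1}(x)&=(1-\alpha_n(x))D_n(x)+\alpha_n(x)\Big[\sum_jf_n(j)(V^A_n-V^B_n)(j)+\psi^A_n-\psi^B_n\Big].
\end{align*}
At the other pairs nothing changes, and we set the drift and the noise to zero. No term in $w_n-w^*$ appears in these recursions.

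Put $\theta=2/(1-\kappa_0)$ and $Z_n=(E_n,\theta D_n)$. We check the hypotheses of Lemma~\ref{lem:SA}.

\emph{Drift.} By \eqref{Vbounds}, for large $n$ the drift has norm at most $\kappa_0(1+1/\theta)\|Z_n\|\le\frac{1+\kappa_0}2\|Z_n\|$.

\emph{Noise.} The $w_n$ and $Q^\circ_n$ are bounded by constants, and $\|Q^C_n\|\le\|Q^\circ_n\|+2\|Z_n\|$. So each noise coordinate has absolute value at most $L_0(1+|r_n|)(1+\|Z_n\|)$ for a constant $L_0$. By (B1) and dominated convergence, it becomes a standard noise on division by $L(1+\|Z_n\|)$, if the constant $L$ is large enough.

\emph{Step-sizes.} By a change of variable in \eqref{load}, the load of $(\alpha_n(x))_n$ is $\frac12(\Lambda_n(x)+\beta_n(x)\log2)$. This is at most $\Lambda_n(x)$ by \eqref{loadlow}.

Since $e_n\le2\|Z_n\|$, Lemma~\ref{lem:SA} gives $e_n\to0$, boundedness, and (b). Finally, $\sum_n\alpha_n(x)=\infty$ places all limit points of $\tilde w_n(x)$ in $[\liminf w_n,\limsup w_n]$, and $\liminf w_n>0$ by (B2) and \eqref{kappa}. The remaining claims of (a) now follow from \eqref{target}.
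\end{proof}

\begin{remark}\label{rem:single}
The same proof applies to single-table SOR Q-learning, and so to Q-learning. Take $\alpha_n(x)=\beta_n(x)$ and $Z_n=Q_n-Q^\circ_n$, and use $\|\M Q_n-V^*\|\le\|Z_n\|$ in place of \eqref{Vbounds}.
\end{remark}

\begin{corollary}
Theorems 2, 3 and 4 of \cite{shreyas}, with self-loop frequencies normalized by visit counts, hold without their boundedness assumptions (A1)--(A3). Moreover, square summability can be replaced by \eqref{star}.
\end{corollary}
\begin{proof}
The rewards there are bounded. Assumption (B2) follows from Note~\ref{note:w} and $w^*<\bar w$, and (B3) follows from Lemma~\ref{lem:load}. Apply Theorem~\ref{thm:main} and Remark~\ref{rem:single}.
\end{proof}

\subsection{Exactness of the Step-Size Condition}

An \emph{online ordering} of a list $b$ is a step-size rule of the following kind. Every pair has its own copy of $b$. At each visit the rule uses the past to pick an unused entry of that copy, and w.p.1 every entry is eventually picked. Thus the list of each pair is a permutation of $b$. The rule never sees a sample before choosing the step-size for it.

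We first show that when \eqref{star} fails, an online ordering can place an arbitrarily large total step-size on an unbroken run of chosen outcomes.

\begin{lemma}\label{lem:runs}
Let $b_m\to0$ and $\sum_mb^*_m/m=\infty$. Suppose that, whatever step-sizes are used, w.p.1 every pair is sampled infinitely often and infinitely many steps are designated as \emph{trials}. Suppose it is known whether step $n$ is a trial before $\beta_n$ is chosen. Suppose also that a trial at step $n$ is a \emph{success}, an event in $\G_{n+1}$, with a fixed conditional probability $q>0$ given $\G_n$.

Then there is an online ordering of $b$ for which, w.p.1, there are disjoint time intervals $I_k$, defined for all large $k$, such that:
\begin{enumerate}
\item all trials in $I_k$ are successes, and their step-sizes add up to at least $k$;
\item the step-sizes of the other steps in $\bigcup_kI_k$ have a finite sum.
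\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Pools.} Fix an integer $h\ge\max\{4,2/q\}$ and put $u_l=\frac12b^*_{2h^l}>0$ for $l\ge1$. The terms of $\sum_m b^*_m/m$ with $2h^l\le m<2h^{l+1}$ add up to at most $2hu_l$. Hence $\sum_lu_l=\infty$.

At least $2h^l$ entries of $b$ exceed $u_l$, and $\sum_{t=1}^l(h^t+1)\le2h^l$. We can therefore choose successively disjoint \emph{pools} $P_1,P_2,\dots$, where $P_l$ consists of $h^l$ entries larger than $u_l$, and set aside one further entry at each stage. Since $b_m\to0$, the entries set aside contain an infinite summable subsequence. Call its members \emph{fillers}. Split the positive integers into consecutive finite intervals $J_1,J_2,\dots$ with $\sum_{l\in J_k}u_l\ge k$.

\emph{The rule.} It works in rounds. In round $k$ a pointer $l$ starts at $\max J_k$. A step that is not a trial takes an unused filler from the current pair's copy. A trial takes an unused entry of $P_l$ from that copy. After a success the pointer decreases by one, and after a failure it returns to $\max J_k$. The round is \emph{won} at a success with $l=\min J_k$. It is \emph{lost}, and stopped, as soon as it would need more than $h^l$ trials with the pointer at some $l$. So no pool is overdrawn and every round ends.

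After round $k$, each pair uses up what is left of its pools $P_l$, $l\in J_k$, and also uses its first unused entry that lies in no pool. It then takes fillers until all pairs have done so, and round $k+1$ begins. In this way every entry is used exactly once.

\emph{Only finitely many rounds are lost.} The outcomes of successive trials are independent, with success probability $q$. Let the pointer run on these outcomes without the losing rule. Each time it stands at $l$, the next $l-\min J_k+1\le l$ trials win the round with probability at least $q^l$. The expected number of trials with the pointer at $l$ is thus at most $q^{-l}$. By Markov's inequality,
\[
\Prob(\text{round $k$ is lost})\le\sum_{l\in J_k}(qh)^{-l}\le\sum_{l\in J_k}2^{-l}.
\]
These bounds are summable in $k$, so w.p.1 all late rounds are won.

A won round ends with $|J_k|$ consecutive successful trials, one for each $l\in J_k$. Let $I_k$ be the time interval they span. Their step-sizes add up to at least $\sum_{l\in J_k}u_l\ge k$, and all other steps in $I_k$ use fillers.
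\end{proof}

Call a pair \emph{noisy} if $r+\gamma V^*(j)$, for a sample $(r,j)$ from that pair, is not almost surely constant. In the rest of this subsection we fix any sampling rule and any bounded relaxation rule with the following property: whatever the step-sizes, w.p.1 every pair is sampled infinitely often and $w_n$ tends to a constant $w\in(0,\bar w)$. MF-DSORQL with a fixed exploring policy is an example. Let $\mathcal C$ be the event that both tables tend to $Q^*_w$.

\begin{theorem}\label{thm:exact}
Suppose the MDP satisfies (B1) and has a noisy pair. Let $b$ be a list with $\sum_mb_m=\infty$.

(a) If $\sum_mb^*_m/m<\infty$, then $\Prob(\mathcal C)=1$ for every online ordering of $b$.

(b) If $\sum_mb^*_m/m=\infty$, then $\Prob(\mathcal C)=0$ for some online ordering of $b$.
\end{theorem}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:load} and Theorem~\ref{thm:main}.

For (b), let $x$ be noisy, and put $\zeta_n=r_n+\gamma V^*(j_n)-Q^*(x)$ at the visits to $x$. This variable is centered and not identically zero, so it is at least some $\vartheta>0$ with positive probability. Let the trials be the visits to $x$. Call a trial a success if $c_n=A$ and $\zeta_n\ge\vartheta$.

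On $\mathcal C$ we have $V^A_n\to V^*$, and \eqref{Qw} gives
\begin{equation}\label{TD}
\Delta^A_n=w_n\zeta_n+o(1)
\end{equation}
along the visits to $x$. Hence, on $\mathcal C$, every late success raises $Q^A(x)$ by at least $\beta_nw\vartheta/2$. Steps that are not trials leave $Q^A(x)$ unchanged.

If $b_m\to0$, use the ordering of Lemma~\ref{lem:runs}. W.p.1 on $\mathcal C$, the entry $Q^A(x)$ then rises by at least $kw\vartheta/2$ across $I_k$ for all large $k$, which contradicts convergence. If $b_m\not\to0$, use $b$ in its given order. Infinitely many entries exceed some positive number, and w.p.1 infinitely many of these fall on successes. This also contradicts convergence.
\end{proof}

The same argument, without the coin, applies to a single table.

Call a condition on lists \emph{order-free} if it is invariant under permutations. Call it \emph{sufficient} if $\Prob(\mathcal C)=1$ for every step-size rule under which, w.p.1, the list of each pair satisfies the condition and has infinite sum.

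\begin{corollary}\label{cor:phi}
Suppose the MDP satisfies (B1) and has a noisy pair. An order-free condition is sufficient if and only if it implies \eqref{star}. In particular, let $\phi:[0,1]\to[0,1]$ be nondecreasing and vanish exactly at $0$. Then the condition $\sum_m\phi(b_m)<\infty$ is sufficient if and only if
\begin{equation}\label{logint}
\int_0^1\log\frac1{\phi(u)}\,du<\infty .
\end{equation}
\end{corollary}
\begin{proof}
The first statement follows from Lemma~\ref{lem:load}, Theorem~\ref{thm:main} and Theorem~\ref{thm:exact}(b).

If $c=\sum_m\phi(b_m)$ is finite, then $1+N_b(u)\le(1+c)/\phi(u)$. So \eqref{logint} and \eqref{layer} give \eqref{star}.

If \eqref{logint} fails, put $b_m=\frac12\sup\{u:\phi(u)\le m^{-2}\}$. Then $\phi(b_m)\le m^{-2}$ is summable. For $0<u\le1/3$, every $m\le\phi(3u)^{-1/2}$ has $b_m>u$. Hence $\log(1+N_b(u))\ge\frac12\log(1/\phi(3u))$, and \eqref{star} fails by \eqref{layer}.
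\end{proof}

The exponential moment in (B1) is also exactly what this criterion requires.

\begin{proposition}\label{prop:tail}
Suppose the rewards are integrable, but the reward $r$ at some pair $x$ has $\E e^{t|r|}=\infty$ for all $t>0$. Then there is a nonincreasing list with infinite sum that satisfies \eqref{star} and, used in its given order, gives $\Prob(\mathcal C)=0$.
\end{proposition}
\begin{proof}
The hypothesis means that $\liminf_{t\to\infty}t^{-1}\log(1/\Prob(|r|>t))=0$. Choose increasing $t_k\ge2^k$ with $\Prob(|r|>t_k)\ge e^{-t_k/2^k}$ and $e^{t_k/2^k}\ge t_k$. Let $b$ repeat the value $1/t_k$ exactly $n_k=\lceil e^{t_k/2^k}\rceil$ times, for $k=1,2,\dots$. Its sum is infinite. The integral in \eqref{layer} is at most $\sum_k\log(1+n_k)/t_k\le\sum_k(2^{-k}+(\log 3)/t_k)<\infty$.

The events ``$c_n=A$ and $\beta_n|r_n|>1$'' at successive visits to $x$ are independent. Their probabilities add up to at least $1/2$ for each $k$, so w.p.1 infinitely many of them occur. On $\mathcal C$, \eqref{TD} shows that each of them moves $Q^A(x)$ by at least $w-o(1)$, which is impossible.
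\end{proof}

\subsection{Boundedness of the Iterates}

We now return to the question raised in \cite{shreyas}. All the counterexamples below are sampled along a single trajectory.

\begin{theorem}\label{thm:bdd}
Fix $\gamma$ and $p<1$. Consider MDPs with smallest self-loop probability $p$ and rewards bounded by some $R_{\max}$, and let $w_n\equiv w>0$.

(a) If $w<2/(1+\gamma)$, the tables are bounded by a constant, for all step-sizes in $[0,1]$.

(b) Let $2/(1+\gamma)\le w<\bar w$, and let $b$ be a list with $b_m\to0$ and infinite sum. If \eqref{star} holds, the tables are bounded w.p.1 for every such MDP and every online ordering of $b$. If \eqref{star} fails, they are unbounded w.p.1 for some two-state MDP and some online ordering of $b$.

(c) If $w\ge\bar w$, there are a two-state MDP, initial tables and $n_0$ such that, with $\beta_n=1/(n+n_0)$, the tables fail to converge to $Q^*_w$ with probability at least $1/2$. If $w>\bar w$, they are unbounded with probability at least $1/2$.
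\end{theorem}
\begin{proof}
(a) Here $\kappa(w,0)=w\gamma+|1-w|<1$. If both tables have norm at most $M$, the sampled target has absolute value at most $wR_{\max}+\kappa(w,0)M$. Induction, as in \cite{gosavi}, gives the bound $\max\{\|Q^A_0\|,\|Q^B_0\|,wR_{\max}/(1-\kappa(w,0))\}$.

For (b) and (c), take states $1,2$ and one action. The chain stays where it is with probability $p$ and switches otherwise. View the two tables as a vector $Q\in\mathbb R^4$ indexed by $y=(C,i)$, and let $C'$ and $i'$ denote the other table and the other state. For $t\in[0,1]$ define the symmetric matrix $H_t$ by
\[
(H_tQ)(C,i)=(1-w+w\gamma t)Q^{C'}(i)+w\gamma(1-t)Q^{C'}(i')-Q^C(i).
\]
Let $v(A,1)=v(B,2)=1$ and $v(A,2)=v(B,1)=-1$. Then
\begin{equation}\label{eig}
H_tv=\big(w(1+\gamma-2\gamma t)-2\big)v .
\end{equation}

(b) The first claim follows from Lemma~\ref{lem:load} and Theorem~\ref{thm:main}. For the second, let the rewards be fair signs, independent of the transitions. If the chain switches from $i$ and the coin shows $C$, the entry $y=(C,i)$ changes by $\beta_n(wr_n+(H_0Q_n)(y))$.

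At time $0$, and immediately after each trial, look at the current vector $Q$. Choose $\sigma\in\{-1,1\}$ with $\sigma\langle v,Q\rangle=|\langle v,Q\rangle|$. By symmetry and \eqref{eig},
\[
\sum_y\sigma v(y)(H_0Q)(y)=(w(1+\gamma)-2)\,|\langle v,Q\rangle|\ge0 .
\]
So we can choose $y=(C,i)$ with $\sigma v(y)(H_0Q)(y)\ge0$. Let the next step taken at state $i$ be the next trial. Call it a success if the chain switches, $c_n=C$ and $r_n=\sigma v(y)$. The chain is irreducible, so Lemma~\ref{lem:runs} applies with $q=(1-p)/4$. Use the ordering it provides.

Suppose the tables are bounded on a sample path where the conclusion of that lemma holds. Consider two consecutive trials in $I_k$. Let $\beta$ be the step-size of the second, and let $d$ be the total step-size strictly between them. The tables move by $O(d)$ between the two trials. By the choice of $\sigma$ and $y$, the value of $|\langle v,Q\rangle|$ after the second trial exceeds its value after the first by at least $w\beta-O(d)$. The numbers $d$ have a finite total. Hence $|\langle v,Q\rangle|\ge w(k-1)-O(1)$ at the end of $I_k$, which contradicts boundedness.

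(c) Let the rewards be zero, so that $Q^*_w=0$, and let $Q_0=v/2$. Each state has limiting frequency $1/2$, so \eqref{RM} holds. Write $|\cdot|$ for the Euclidean norm; then $|Q_0|=1$. Put $H=H_p/4$. The absolute row sums of $H_p+\mathrm{Id}$ equal $\kappa(w,p)$. By \eqref{kappa} and \eqref{eig}, the largest eigenvalue of $H$ is therefore $\lambda=(w/\bar w-1)/2\ge0$, with eigenvector $Q_0$.

Let $\chi_n=1$ if $i_n=1$ and $\chi_n=-1$ otherwise. Let $\Sigma$ be diagonal, with entries $1$ at state $1$ and $-1$ at state $2$. Then
\[
\E[Q_{n+1}|\G_n]=Q_n+\beta_n(\mathrm{Id}+\chi_n\Sigma)HQ_n,\qquad\E[\chi_{n+1}|\G_n]=(2p-1)\chi_n .
\]
We remove the term in $\chi_n$ by the usual Poisson-equation correction \cite{benveniste}:
\[
\hat Q_n=\Big(\mathrm{Id}+\frac{\beta_n\chi_n}{2(1-p)}\Sigma H\Big)Q_n .
\]
Below, $n_0$ is large, and the implied constants are deterministic and independent of $n$ and $n_0$. We have $|\hat Q_n-Q_n|+|Q_{n+1}-Q_n|=O(\beta_n|Q_n|)$ and $\beta_{n+1}=\beta_n+O(\beta_n^2)$. Since $1+\frac{2p-1}{2(1-p)}=\frac1{2(1-p)}$, it follows that
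\[
\E[\hat Q_{n+1}|\G_n]=(\mathrm{Id}+\beta_nH)\hat Q_n+O(\beta_n^2|\hat Q_n|),\qquad|\hat Q_{n+1}-\hat Q_n|=O(\beta_n|\hat Q_n|).
\]
Put $\Gamma_n=\prod_{l<n}(1+\lambda\beta_l)$ and $X_n=\hat Q_n/\Gamma_n$. The last display gives
\[
\E|X_{n+1}|^2\le(1+O(\beta_n^2))\,\E|X_n|^2,\qquad\E\langle Q_0,X_{n+1}-X_n\rangle=O(\beta_n^2\,\E|X_n|).
\]
Now $\sum_n\beta_n^2=O(1/n_0)$ and $X_0=Q_0+O(1/n_0)$. Thus $\E|X_n|^2\le1+O(1/n_0)$ and $\E\langle Q_0,X_n\rangle\ge1-O(1/n_0)$, so that $\sup_n\E|X_n-Q_0|^2=O(1/n_0)$.

For large $n_0$, Chebyshev's inequality gives $\Prob(|X_n|\ge1/2)\ge1/2$ for all $n$. By the reverse Fatou lemma, with probability at least $1/2$ we have $|Q_n|\ge\Gamma_n/4$ infinitely often. Finally $\Gamma_n\ge1$, and $\Gamma_n\to\infty$ if $w>\bar w$.
\end{proof}

\section{Examples}

The following examples are exact consequences of Section IV; no simulations are used.

\subsection{Polynomial Step-Sizes}
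Let the $m$-th visit to a pair use the step-size $m^{-z}$, where $0<z<1$. For $z\le1/2$ this violates \eqref{RM}. Assume (B1), (B2), and that each pair has a positive limiting frequency. By \eqref{loadup}, $\epsilon_n^2=O(n^{-z}\log n)$. For each $\delta>0$, the total step-size that a pair receives during $[n,(1+\delta)n]$ tends to infinity, so $T_{k+1}/T_k\to1$. Theorem~\ref{thm:main}(b) then gives, w.p.1,
\[
\|\M Q^C_n-V^*\|\le e_n=O\big(\sqrt{n^{-z}\log n}\,\big).
\]
This holds with tied optimal actions, and however slowly $w_n$ is estimated.

\subsection{Step-Sizes at the Threshold}
For large $m$ let
\[
b_m=\frac1{\log m\,(\log\log m)^{s}},\qquad s>0 .
\]
Each of these lists satisfies \eqref{KY}, and by Lemma~\ref{lem:load} each gives convergence in its natural order. Condition \eqref{star} holds only for $s>1$. For $s>1$, every online ordering converges. For $0<s\le1$, in each MDP of Theorem~\ref{thm:exact} some online ordering fails w.p.1. The classical condition \eqref{KY} therefore does not extend to history-dependent step-sizes.

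\subsection{Convergence without a Constant Bound}
Take the two-state MDP of Theorem~\ref{thm:bdd} with zero rewards, $Q_0=v$, $\beta_n=1/(n+1)$ and $2/(1+\gamma)<w<\bar w$. Put $g=w(1+\gamma)-2>0$ and $\mu_n=\min_yv(y)Q_n(y)$. Consider the path on which the chain always switches and the coins repeat the pattern $A,A,B,B$.

On this path, each update replaces $v(y)Q(y)$ by a nonnegative combination of such signed entries, with total weight $1+g\beta_n$. Four consecutive steps update every entry once. Hence $\mu_{n+4}\ge(1+g\beta_{n+3})\mu_n$, and $\mu_n\to\infty$. Every initial segment of the path has positive probability, so no constant bounds the iterates w.p.1.

Thus assumption (A2) of \cite{shreyas}, read with a deterministic bound, fails here, while Theorem~\ref{thm:main} gives convergence. The example includes $w=w^*$ whenever $2\gamma p>1-\gamma$. For $\gamma=0.99$ this is already so when $p\ge0.0051$.

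\section{Conclusion}

Double SOR Q-learning converges without any assumption on the size of its iterates. For history-dependent step-sizes, the weakest order-free substitute for square summability is $\sum_mb^*_m/m<\infty$, and the same series governs boundedness for $2/(1+\gamma)\le w<\bar w$. The interval $(0,\bar w)$ cannot be enlarged in terms of $\gamma$ and $p<1$ alone, and the exponential moment on the rewards cannot be weakened.

We do not claim that vanishing load is necessary for each individual step-size rule, and we have not decided boundedness at the single value $w=\bar w$. The deep version of the algorithm is also outside this analysis. A natural next problem is the exact order-free criterion for heavy-tailed rewards, which by Proposition~\ref{prop:tail} must be stricter than \eqref{star}.

\end{document}
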